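\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bA}{\mathbf A}
\newcommand{\pv}{\mathfrak p}
\newcommand{\pE}{p_{\rm E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}

\title{\bf How many missing links can be tested as if independent?
Sharp limits for conformal network link prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Ma, Xia, Zhang and Zhou construct conditionally independent conformal
$p$-values, which can be as small as $1/(r+1)$, for at most $n/r$ missing links
at a time in an $n$-node graphon network. We determine how far this can be
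extended by any method. We ask that, under every graphon and given the missing
pattern, the $p$-values evaluated at the true weights jointly dominate
independent uniform variables. Suppose links are missing independently, at rates
bounded away from $0$ and $1$, and $\log(r+1)=o(\log n)$. Then, with high
probability, the largest possible number of links is
$(1+o(1))\,n\log n/\log(r+1)$. The impossibility half holds for every missing
pattern. Moreover, the Benjamini--Hochberg procedure applied to such $p$-values
makes $O(n\log n)$ discoveries in expectation, however strong the signal. For a
given test set, the smallest attainable $p$-value is its Kahn--Kalai expectation
threshold. This holds up to a constant when all missing links are tested, and up
to a polylogarithmic factor for every subset of a typical random pattern. The
rules attaining these limits respond only to extreme thresholds. We also give a
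rule that responds to moderate thresholds, with a polynomial loss and a weaker
joint guarantee.
\end{abstract}

\section{Introduction}

Predicting many missing links of a network at once is a multiple testing
problem, and its main difficulty is that the tests depend on one another. Du et
al.\ (2025) deal with this in two stages. Within a row, they give each tested
link its own calibration set, which makes the conformal $p$-values conditionally
independent, and they apply the Benjamini--Hochberg (BH) procedure. They then
merge these local decisions through e-values, which tolerate any dependence but
cost power. With calibration sets of size $r$, the first stage covers at most
$n/r$ links, while order $n^2$ links may be missing. Could a better construction
cover all of them and make the second stage unnecessary? We show that it could
not, and we find the number of links that can be covered.

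Let $\bA$ be the weight matrix of a directed network on $n\ge3$ nodes. A
\emph{link} is an ordered pair $g=(i,j)$ with $i\ne j$. Write $M$ for the set of
links whose weights are missing.

\begin{assumption}\label{ass}
The set $M$ is independent of $\bA$, and $\bA$ follows a weighted graphon model.
That is, $\xi_1,\dots,\xi_n$ are independent and uniform on $[0,1]$, and given
these, the weights $A_{i,j}$ are independent with laws $f(\xi_i,\xi_j)$, for an
arbitrary measurable kernel $f$.
\end{assumption}

This assumption is in force throughout, and all validity statements are
conditional on $M$. For a nonempty test set $T\subseteq M$ and thresholds $c_g$,
the null hypotheses are
\begin{equation}\label{hyp}
 A_g\le c_g,\qquad g\in T .
\end{equation}

\subsection{Related literature}

Conformal $p$-values for random hypotheses such as \eqref{hyp} come from Jin and
Cand\`es (2023). For exchangeable sequences, conformal $p$-values are
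independent when labels are revealed online (Vovk et al., 2005), and positively
dependent when a calibration set is shared (Bates et al., 2023). Recent
impossibility results for sequences include those of Tibshirani et al.\ (2026)
and Lee and Ren (2026).

For matrices and networks, Gui et al.\ (2023), Shao and Zhang (2023) and Lunde
et al.\ (2026) study coverage of one entry. Liang et al.\ (2024) cover a small
group of entries, and Marandon (2024) targets the false discovery rate (FDR)
under a sampling model for the missing links. The closest work is Du et al.\
(2025), whose second stage uses the e-BH procedure of Wang and Ramdas (2022). We
know of no earlier construction of independent $p$-values under
Assumption~\ref{ass} that goes beyond theirs, and of no earlier bound on how
many there can be.

The expectation threshold was introduced by Kahn and Kalai (2007) to predict
when a random graph contains a given subgraph. For progress on their conjecture
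and an announced proof, see Mossel et al.\ (2022), Dubroff et al.\ (2025) and
OpenAI (2026). We use none of these theorems. Arguments borrowed from this
literature are credited where they occur.

\subsection{Our contributions}

First, we prove a lower bound for every method and every missing pattern. If the
$p$-values on $T$ satisfy even a weak consequence of independence and can reach
the value $t$, then $|T|\log(1/t)\le n\log n$. Within one row, the splitting
scheme of Du et al.\ is essentially optimal.

Second, we show that under independent missingness the bound $n\log n$ is
attained, including its leading constant. This exceeds the size of a row-wise
block by a factor of order $r\log n/\log(r+1)$. We also locate the best $t$ for
each individual test set. These constructions are the main technical work: a
constant fraction of the network may be hidden, and the guarantee must hold for
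graphons chosen with knowledge of $M$.

Third, we show that the order $n\log n$ can be reached by $p$-values that
respond to signals of fixed size, under the weaker of our two notions of joint
validity.

\section{Limits of independence in conformal link prediction}

\subsection{Joint validity and the floor}

A \emph{rule} on $T$ is a family of nondecreasing functions
$\pv_g:\mathbb R\to[0,1]$, $g\in T$, computed from $M$, the observed weights and
possibly external randomness. It reports $\pv_g(c_g)$. When the null hypothesis
holds, this is at least the oracle value $\pv_g^*=\pv_g(A_g)$.

A rule is \emph{independence-valid} if, under every graphon, its oracle values
can be coupled with independent uniform variables $U_g$ so that
$\pv_g^*\ge U_g$ for all $g\in T$. It is \emph{product-valid} if, under every
graphon,
\begin{equation}\label{prod}
 \PP(\pv_g^*\le t_g\text{ for all }g\in T)\le\prod_{g\in T}t_g
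 \qquad\text{for all }(t_g)\in[0,1]^T .
\end{equation}
Oracle values that are independent and super-uniform, possibly conditionally,
give an independence-valid rule. Every independence-valid rule is product-valid.
Our impossibility results assume only \eqref{prod}.

The rule has \emph{floor} $t$ if
$\pv_g(-\infty):=\lim_{z\to-\infty}\pv_g(z)\le t$ for every $g\in T$, whatever
the data. With ties broken at random, each local block of Du et al.\ is an
independence-valid rule with floor $1/(r+1)$.

For a set $F$ of links, let $v(F)$ be the number of nodes it touches. Let $N(F)$
be the number of distinct sets $\pi F$, as $\pi$ ranges over the permutations of
the $n$ nodes. The \emph{expectation threshold} of $T$ is
\[
 \pE(T)=\max_{\emptyset\ne F\subseteq T}N(F)^{-1/|F|}.
\]
It is the least link density at which a random network contains, in expectation,
at least one copy of each subset of $T$.

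\subsection{Step 1: a lower bound for every method}

\begin{theorem}[Lower bound on the floor]\label{lower}
Let $T\subseteq M$ be arbitrary, and consider a product-valid rule on $T$.
Suppose that under some graphon, with probability at least $\beta>0$, we have
$\pv_g(-\infty)\le t$ for all $g\in T$. Then every nonempty $F\subseteq T$
satisfies
\begin{equation}\label{low}
 t^{|F|}\ge\beta\max\{\e^{-v(F)}/N(F),\ n^{-n}\}.
\end{equation}
In particular, a product-valid rule with floor $t$ has $t\ge\e^{-2}\pE(T)$ and
$|T|\log(1/t)\le n\log n$.
\end{theorem}

The reason is that a graphon can plant a copy of $F$ carrying very low weights.
If the copy lands on $F$ itself, the observed data show no trace of it, and all
the oracle values on $F$ drop together. The same idea limits BH without any
assumption on the floor. Put $I(\alpha)=\alpha-1-\log\alpha$.

\begin{proposition}[Few discoveries]\label{few}
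Apply BH at a fixed level $\alpha\in(0,1)$ to a product-valid rule on $m$ links,
and let $R$ be the number of rejections. For all observed data and all
thresholds,
\[
 \EE R\le n\log n/I(\alpha)+C_\alpha ,
\]
where the expectation is over the external randomness and $C_\alpha$ depends
only on $\alpha$. If the rule is not randomized, then
$R\log\{m/(\alpha R)\}\le n\log n$, so that $R\le(1+o(1))n$ when $m\asymp n^2$.
\end{proposition}

Thus, when $m\asymp n^2$, any method that runs BH and discovers a positive
fraction of the links must use $p$-values that violate \eqref{prod}.

\subsection{Step 2: attaining the bound}

For a link set $H$, let $\bar H$ be the undirected graph obtained by forgetting
directions. Given $q\in(0,1)$ and $\Lambda\ge1$, call $M$
\emph{$(q,\Lambda)$-diffuse} if every nonempty node set $S$ has at most
$\max\{q^{|S|}n,\Lambda\log n\}$ common neighbors in $\bar M$.

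\begin{proposition}[Random patterns are diffuse]\label{diffuse}
Suppose links are missing independently with probabilities $q_{i,j}\le q_2<1$.
There are $q$ and $\Lambda$, depending only on $q_2$, such that $M$ is
$(q,\Lambda)$-diffuse with probability at least $1-2n^{-2}$.
\end{proposition}

Consider the rule
\begin{equation}\label{rule}
 \pv_g(z)=\begin{cases}
 \min\{t,1\}&\text{if $z$ is strictly below every observed weight},\\
 1&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}[Attainable floors]\label{upper}
Rule \eqref{rule} is independence-valid on $T$ in each of the following cases.
\begin{enumerate}
\item[(a)] $M$ is arbitrary, $T=M$, and $t=C\pE(T)$.
\item[(b)] $M$ is $(q,\Lambda)$-diffuse, $T\subseteq M$ is arbitrary, and
$t=C\pE(T)\log^6\{\e/\pE(T)\}$.
\item[(c)] $M$ is $(q,\Lambda)$-diffuse, $T\subseteq M$ is a union of $d$
oriented forests, $\bar T$ has maximum degree at most $\Delta$, and
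$t=\{(\Delta\log n)^C/n\}^{1/d}$.
\end{enumerate}
The constant $C$ is absolute in (a), and depends only on $(q,\Lambda)$ in (b)
and (c).
\end{theorem}

By Theorem~\ref{lower}, part (a) is optimal up to a constant for every missing
pattern. Part (c) leads to our main conclusion.

\begin{theorem}[Number of links that can be tested]\label{cap}
Suppose links are missing independently with $0<q_1\le q_{i,j}\le q_2<1$, for
fixed $q_1,q_2$. Let $t=t_n\le1/2$ satisfy $\log(1/t)=o(\log n)$. With
probability tending to one, the largest $T\subseteq M$ that carries an
independence-valid rule with floor $t$ has size
\[
 (1+o(1))\,\frac{n\log n}{\log(1/t)} .
\]
The same holds for product-valid rules.
\end{theorem}

At least one of the logarithms in Theorem~\ref{upper}(b) is needed.

\begin{proposition}[Cost of untested missing links]\label{loggap}
Under the missingness model of Theorem~\ref{cap}, with probability tending to
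one there is a $T\subseteq M$ with $\pE(T)\le\e^2/n$ on which no product-valid
rule has a floor below $c\log n/n$. Here $c>0$ depends only on $q_1$.
\end{proposition}

\subsection{Step 3: responding to moderate thresholds}

Rule \eqref{rule} settles which floors are possible, but it reacts only to
thresholds below all of the data. To do better, fix a nondecreasing function
$G:\mathbb R\to[0,1]$, to be read as a guess at an upper bound on the
conditional distribution functions of the weights. The guess affects power but
not validity.

Put $\ell=\log\{1/\pE(T)\}$, and define the \emph{level} of a value $z$ by
$y(z)=\lfloor\min\{\log(1/G(z)),\ell\}\rfloor$. Let $y_g=y(A_g)$ for observed
links and $y_g=0$ for missing links. The data \emph{pass} if, for a uniformly
random permutation $\sigma$ of the nodes,
\begin{equation}\label{check}
 \PP_\sigma(y_{\sigma g}\ge k_g\text{ for all }g\in J)
 \le\prod_{g\in J}2\e^{4-k_g/8}
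\end{equation}
for all $J\subseteq T$ and all integers $1\le k_g\le\ell$. This condition
involves only observed weights. Set $\pv_g(z)=\min\{1,C_1\e^{-cy(z)}\}$ if the
data pass, and $\pv_g(z)=1$ otherwise.

\begin{theorem}[Graded $p$-values]\label{graded}
Let $M$ be $(q,\Lambda)$-diffuse and $T\subseteq M$. There are positive
constants $c,C_1,C$, depending only on $(q,\Lambda)$, for which this rule is
product-valid and has the following property. If the graphon satisfies
$\PP\{G(A_g)\le u\mid\xi\}\le u$ for all links $g$ and all $u\in[0,1]$, then
with probability at least $1-2n^{-2}$,
\[
 \pv_g(z)\le C\max\{G(z),\pE(T)\}^{c}
 \qquad\text{for all }g\in T,\ z\in\mathbb R .
\]
\end{theorem}

Under the missingness model of Theorem~\ref{cap}, that theorem and
Theorem~\ref{lower} supply sets of order $n\log n$ links whose expectation
threshold is below any given constant. On these sets, with a correct guess $G$,
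the $p$-values fall below a given fixed level once $G(c_g)$ is below a constant
that does not depend on $n$.

\subsection{Extensions and comparisons}

\emph{Rows and blocks.} If $T$ consists of $k\ge\log n$ links in one row, then
$N(T)\le n(\e n/k)^k$, so $t\ge k/(\e^4n)$. A floor of $1/(r+1)$ therefore
allows at most $\max\{\log n,\e^4n/(r+1)\}$ links in a row. For
$r\le n/\log n$, this is the order $n/r$ that Du et al.\ achieve in a row with
order $n$ observed and order $n$ missing entries. The gain in Theorem~\ref{cap}
comes from spreading the tests over all nodes. For a $k\times k$ block,
\eqref{low} gives $t\ge(\e n)^{-2/k}$, so only blocks of side $O(\log n)$ can
have a floor bounded away from one.

\emph{FDR.} Suppose a product-valid rule on $m$ links takes no value below $t$.
Then for every $\varepsilon\in(0,1)$, BH at level $\alpha$ has
\[
 {\rm FDR}\le(1+\varepsilon)\alpha+m\exp(-\varepsilon^2mt/3).
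\]
Indeed, $k\ge1$ rejections force $\alpha k\ge mt$, and at most
$S_k=\#\{g:\pv_g^*\le\alpha k/m\}$ of them are false. Expanding the product over
links and using \eqref{prod} gives
\begin{equation}\label{mgf}
 \EE\,x^{S_k}\le\e^{(x-1)\alpha k}\qquad(x\ge1).
\end{equation}
Chernoff's bound and a union bound over $k$ give the claim.

\emph{Other networks.} The proofs of the four theorems use only that a pair of
nodes carries at most two links, so they also cover undirected networks.

\section{Data example: bilateral trade flows}

The lower bounds matter at realistic sizes. The trade network analyzed by Du et
al.\ has $n=158$ countries and $2{,}496$ held-out links, about half of them
non-null. Here $n\log n\approx799.9$. By Theorem~\ref{lower}, a product-valid
rule on all held-out links cannot have a floor below $0.72$. At their
calibration size $r=25$, at most $245$ links can be covered. By
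Proposition~\ref{few}, BH at level $0.1$, applied to any non-randomized
product-valid rule on all held-out links, makes at most $158$ discoveries. These
figures use only the dimensions of the data.

\section{Concluding remarks}

A network has order $n^2$ weights, but only order $n\log n$ of them can be given
distribution-free $p$-values that behave as if independent and reach a fixed
level below one. Testing all missing links therefore requires an analysis that
allows dependence, such as the e-value stage of Du et al.

Our constructions are meant to locate this limit. Their constants are large, and
we give no efficient algorithm for checking \eqref{check}. We have not shown
that exactly independent $p$-values can reach the count in Theorem~\ref{cap}.
The best exponent of the logarithm in Theorem~\ref{upper}(b), which lies between
$1$ and $6$, is also open, as is the best exponent $c$ in Theorem~\ref{graded}.

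\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bates, S., Cand\`es, E., Lei, L., Romano, Y., and Sesia, M. (2023). Testing for
outliers with conformal p-values. \emph{Ann. Statist.} 51.\par
Du, W., Ma, W., Xia, D., Zhang, Y., and Zhou, W. (2025). Conformal network link
prediction with false discovery rate control under unstructured missingness.
arXiv:2507.07025.\par
Dubroff, Q., Kahn, J., and Park, J. (2025). On the ``second'' Kahn--Kalai
conjecture. arXiv:2508.14269.\par
Gui, Y., Barber, R. F., and Ma, C. (2023). Conformalized matrix completion.
arXiv:2305.10637.\par
Jin, Y. and Cand\`es, E. (2023). Selection by prediction with conformal
p-values. \emph{J. Mach. Learn. Res.} 24.\par
Kahn, J. and Kalai, G. (2007). Thresholds and expectation thresholds.
\emph{Combin. Probab. Comput.} 16.\par
Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles.
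\emph{Discrete Math.} 41.\par
Lee, Y. and Ren, Z. (2026). Conformal ordering: distribution-free predictive
inference for orders and ranks. arXiv:2610.40340.\par
Liang, Z., Xie, T., Tong, X., and Sesia, M. (2024). Structured conformal
inference for matrix completion with applications to group recommender systems.
arXiv:2404.17561.\par
Lunde, R., Yang, M., Levina, E., and Zhu, J. (2026). Conformal prediction for
dyadic regression under complex missingness. arXiv:2606.11136.\par
Lyons, R. (1992). Random walks, capacity and percolation on trees.
\emph{Ann. Probab.} 20.\par
Marandon, A. (2024). Conformal link prediction for false discovery rate control.
\emph{TEST} 33.\par
Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. (2022). On the second
Kahn--Kalai conjecture. arXiv:2209.03326.\par
OpenAI (2026). The second Kahn--Kalai conjecture. Preprint,
github.com/openai/math.\par
Shao, M. and Zhang, Y. (2023). Distribution-free matrix prediction under
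arbitrary missing pattern. Preprint.\par
Strassen, V. (1965). The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.} 36.\par
Tibshirani, R. J., Barber, R. F., and Ramdas, A. (2026). Conformal prediction
through the lens of hypothesis testing: universality, impossibility, and
optimality. arXiv:2608.27310.\par
Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a
Random World}. Springer.\par
Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values.
\emph{J. R. Stat. Soc. B} 84.\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section A proves the lower bounds, Section B collects the counting lemmas, and
Sections C and D analyze the two rules. We write $(n)_v=n!/(n-v)!$. The
constants $c$ and $C$ may change from line to line.

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{lower}]
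Let $\bA$ follow the graphon in the statement. Let $Y$ be an independent binary
graphon network, identified with its set of links. For $z>0$, the network
$\bA-zY$ follows a graphon model, since one uniform variable can encode two. On
the event $F\subseteq Y\subseteq M$, it has the same observed weights as $\bA$,
and its oracle values on $F$ are $\pv_g(A_g-z)$. Apply \eqref{prod} with
thresholds $t+\eta$ on $F$ and $1$ elsewhere. Letting $z\to\infty$ and then
$\eta\downarrow0$ gives
\begin{equation}\label{plant}
 t^{|F|}\ge\beta\,\PP(F\subseteq Y\subseteq M).
\end{equation}

Put $v=v(F)$. Assign disjoint latent intervals of length $1/n$ to the nodes of
$F$. Let $Y$ contain $(i,j)$ exactly when the latent variables of $i$ and $j$
lie in the intervals of the tail and the head of a link of $F$. Since $F$ has
$(n)_v/N(F)\ge1$ automorphisms,
\[
 \PP(Y=F)\ge\frac{(n)_v}{N(F)}\,n^{-v}(1-v/n)^{n-v}\ge n^{-n}.
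\]
The middle expression equals $u_{n-v}/\{u_nN(F)\}$, where $u_k=k^k/k!$ and
$u_0=1$. As $u_k/u_{k-1}\le\e$, it is at least $\e^{-v}/N(F)$. This proves
\eqref{low}. For the last assertions take $\beta=1$, and use $v(F)\le2|F|$ or
$F=T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{few}]
Complete the observed data to a matrix $\mathbf a$ with $a_g=c_g$ on $T$. Take
the graphon with $n$ equal blocks and deterministic weights $a_{i,j}$ between
distinct blocks. Then $\bA=\mathbf a$ with probability at least $n^{-n}$, and on
that event the oracle values are the reported $p$-values.

The event $R=k$ requires $k$ reported values to be at most $\alpha k/m$. By
\eqref{mgf} with $x=1/\alpha$, we have $\PP(S_k\ge k)\le\e^{-kI(\alpha)}$. Hence
\[
 \PP(R\ge k)\le\min\bigl\{1,\ n^n\e^{-kI(\alpha)}/(1-\e^{-I(\alpha)})\bigr\},
\]
and summing over $k$ gives the first bound. For a non-randomized rule the
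rejection set is fixed, and \eqref{prod} applied to it gives
$n^{-n}\le(\alpha R/m)^R$. If $m\asymp n^2$, the first bound shows that
$\log\{m/(\alpha R)\}\ge(1-o(1))\log n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{loggap}]
Put $k=\lfloor\log n/\{2\log(1/q_1)\}\rfloor$ and $\nu=\lfloor n/(2k)\rfloor$.
We choose disjoint $k$-sets $V_1,\dots,V_\nu$ greedily, so that
$H=\bigcup_iV_i\times V_{i+1}\subseteq M$. At step $i$, the links leaving $V_i$
have not yet been examined. Each of at least $n/2$ unused nodes is therefore
eligible for $V_{i+1}$ independently, with probability at least
$q_1^k\ge n^{-1/2}$. All steps succeed except with probability at most
$n\e^{-c\sqrt n}$.

Let $T\subseteq H$ consist of $k$ disjoint directed paths through
$V_1,\dots,V_\nu$. A subset $F$ has $v(F)-|F|$ components, hence at most
$n^{v(F)-|F|}$ automorphisms. Since $(n)_v\ge(n/\e)^v$, we get
$N(F)\ge(n/\e^2)^{|F|}$ and $\pE(T)\le\e^2/n$.

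Now let $Y$ have $\nu$ latent classes of mass $k/n$, with all links from each
class to the next and no others. With $v=k\nu$,
\[
 \PP(Y=H)\ge(k/n)^v(1-v/n)^{n-v}\ge\{k/(\e n)\}^v .
\]
Inequality \eqref{plant} with $F=T$ gives
$t\ge\{k/(\e n)\}^{\nu/(\nu-1)}\ge c\log n/n$.
\end{proof}

\section{Counting lemmas}

\begin{proof}[Proof of Proposition~\ref{diffuse}]
The edges of $\bar M$ are independent, with probabilities at most
$\bar q=1-(1-q_2)^2$. Fix $q\in(\bar q,1)$ and put $x=\bar q/q$. For $|S|=i$ and
$k=\max\{q^in,\Lambda\log n\}$, the number of common neighbors of $S$ is a sum
of independent indicators with mean at most $x^ik$. By Chernoff's bound, it
reaches $k$ with probability at most $\e^{-kI(x^i)}$. The function
$u\mapsto I(\e^{-u})$ is convex and vanishes at zero, so $I(x^i)\ge iI(x)$. With
$\Lambda=\max\{1,3/I(x)\}$, the total failure probability is at most
$\sum_in^in^{-3i}\le2n^{-2}$.
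\end{proof}

From now on, $\pi$ is a uniformly random permutation of the nodes. We use the
following \emph{greedy bound}. Order $v$ nodes, and suppose that an event leaves
at most $nu_x$ possible images for node $x$ once the images of the earlier nodes
are fixed. Then the event has probability at most
\begin{equation}\label{greedy}
 \frac{n^v}{(n)_v}\prod_xu_x\le\e^{v^2/n}\prod_xu_x\le\e^v\prod_xu_x .
\end{equation}
The first inequality follows from $\int_0^w-\log(1-u)\,du\le w^2$ for
$w\in[0,1]$.

A graph is \emph{$s$-degenerate} if its nodes can be ordered so that each has at
most $s$ earlier neighbors. This holds if every $v$ nodes span at most $sv/2$
edges. Write
\[
 p=\pE(T),\qquad\ell=\log(1/p),\qquad\delta=(\log n)/\ell .
\]
A single link shows that $p\ge n^{-2}$. Thus $\ell\le2\log n$, and small $p$
forces large $n$.

\begin{lemma}[Landing in the test set]\label{hitT}
Suppose $p$ is below a small absolute constant. Then any $v$ nodes span at most
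$\delta v$ links of $T$, and $\PP(\pi J\subseteq T)\le p^{|J|/10}$ for every
link set $J$.
\end{lemma}

\begin{proof}
For $F\subseteq T$ we have $1\le N(F)p^{|F|}\le n^{v(F)}p^{|F|}$, which is the
first claim.

Next we bound common neighborhoods, as in Lemma 3.1 of Dubroff et al.\ (2025).
Suppose $1\le i\le2\delta$ and some $i$ nodes have $k$ common neighbors in
$\bar T$. Choose one link of $T$ for each of the $ik$ pairs. The resulting set
has at most $n^i\binom nk2^{ik}$ copies, so $1\le n^i(\e n/k)^k(2p)^{ik}$. If
$k\ge i\log n$, this gives $k/n\le\e^2(2p)^i$. Otherwise
$k/n\le in^{-1/2}\le ip^{i/4}$. In both cases $k/n\le(2\e^2p^{1/4})^i$.

We may assume that $J$ has a copy in $T$, so that $\bar J$ is
$2\delta$-degenerate. It has $w\ge|J|/2$ edges and at most $2w$ nodes. By
\eqref{greedy},
$\PP(\pi J\subseteq T)\le(2\e^4p^{1/4})^w\le p^{w/5}$.
\end{proof}

In the next two lemmas, $M$ is $(q,\Lambda)$-diffuse, $n$ is large, and
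constants depend on $(q,\Lambda)$. By increasing $q$, we may assume that
$\gamma=\log(1/q)\le1$. Put
\[
 s=\bigl\lfloor\gamma^{-1}\log\{n/(\Lambda\log n)\}\bigr\rfloor\asymp\log n .
\]
Any $i\le s$ nodes have at most $q^in$ common neighbors in $\bar M$, and
$q^sn\le C\log n$.

\begin{lemma}[Hiding a degenerate graph]\label{hide}
There is a constant $\rho<1$ such that $\PP(\pi J\subseteq M)\le\rho^{|J|}$
whenever $\bar J$ is $s$-degenerate.
\end{lemma}

\begin{proof}
If $\bar J$ has $w$ edges, \eqref{greedy} bounds the probability by
$\exp(\min\{4w^2/n,n\}-\gamma w)$. This is at most $\e^{-\gamma w/2}$ when
$w\le\gamma n/8$ or $w\ge2n/\gamma$. In the remaining range, apply the first
case to a subgraph with $\lfloor\gamma n/8\rfloor\ge\gamma^2w/32$ edges. Since
$w\ge|J|/2$, we can take $\rho=\e^{-\gamma^3/128}$.
\end{proof}

Fix an integer $\lambda$ with $\lambda_0\le\lambda\le3\log n$, where $\lambda_0$
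is a large constant. The \emph{core} $K(H)$ of a link set $H$ is the largest
node set, possibly empty, on which $\bar H$ has minimum degree at least
$\lambda s$. A link of $H$ is \emph{outer} unless both its ends lie in the core.
The next lemma says that a set which is easily hidden in $M$ has few outer
links, and that its core can be placed in few ways. Recovering a placement from
a small subset of the nodes is in the spirit of Kleitman and Winston (1982).

\begin{lemma}[Structure of hidden sets]\label{core}
Suppose $\PP(\pi H\subseteq M)\ge\e^{-b}$. Then $H$ has at most $C\lambda b$
outer links, and $|K(H)|\le2b/\log n$. Moreover, at most
$(Cn^{C/\lambda}\log n)^{2b/\log n}$ injections of $K(H)$ into the node set send
all links of $H$ inside $K(H)$ into $M$.
\end{lemma}

\begin{proof}
The nodes outside the core can be deleted one at a time, each having fewer than
$\lambda s$ neighbors when it is deleted. The outer links therefore split into
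$\lambda$ sets whose underlying graphs are $s$-degenerate. By Lemma~\ref{hide},
each has at most $b/\log(1/\rho)$ links.

Let $v=|K(H)|$, and select each core node independently with probability
$2/\lambda$. The number of selected neighbors of a core node has mean at least
$2s$ and variance at most its mean. By Chebyshev's inequality, it is below $s$
with probability at most $2/s$. Add the nodes for which this happens to the
selected set. For some outcome we obtain a set $Z$ with
$|Z|\le(2/\lambda+2/s)v\le Cv/\lambda$, such that every other core node has at
least $s$ neighbors in $Z$.

Once $Z$ is placed, each other core node has at most $C\log n$ possible images.
So there are at most $(Cn^{C/\lambda}\log n)^v$ admissible injections. Each has
probability at most $(\e/n)^v$. For large $\lambda_0$ and $n$ this gives
$\e^{-b}\le n^{-v/2}$, and the last two claims follow.
\end{proof}

The final lemma turns bounds on overlaps into a coupling. It is a weighted
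second moment argument, of the kind used in percolation (Lyons, 1992).

\begin{lemma}[Domination]\label{dom}
Let $X$ be a random subset of $T$, let $\kappa$ be a real function on the
subsets of $T$, and let $t\in(0,1]$. Suppose that
\begin{equation}\label{overlap}
 \EE\bigl[t^{-|x\cap X|}\one\{\kappa(X)\ge\kappa(x)\}\bigr]\le1/2
 \qquad\text{for every nonempty }x\subseteq T .
\end{equation}
Then $X$ can be coupled with independent uniform variables $U_g$ so that
$X\subseteq W:=\{g\in T:U_g\le t\}$.
\end{lemma}

\begin{proof}
By Strassen (1965), such a coupling exists if
$\PP(X\in\mathcal F)\le\PP(W\in\mathcal F)$ for every family $\mathcal F$ closed
under supersets. We may assume that $\emptyset\notin\mathcal F$ and
$w:=\PP(X\in\mathcal F)>0$. Let
\[
 Z=\sum_{x\in\mathcal F}\PP(X=x)\,t^{-|x|}\one\{x\subseteq W\}.
\]
Then $\EE Z=w$, and $Z>0$ implies $W\in\mathcal F$. If $X'$ is an independent
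copy of $X$, symmetry and \eqref{overlap} give
\[
 \EE Z^2=\EE\bigl[t^{-|X\cap X'|}\one\{X,X'\in\mathcal F\}\bigr]
 \le2\EE\bigl[t^{-|X\cap X'|}
 \one\{X\in\mathcal F,\ \kappa(X')\ge\kappa(X)\}\bigr]\le w .
\]
Hence $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2\ge w$.
\end{proof}

\section{Proofs of Theorems~\ref{upper} and \ref{cap}}

Relabeling the nodes does not change the law of $\bA$. It therefore suffices to
fix a matrix $\mathbf a$ and treat the network given by $A_{\pi g}=a_g$. Sort
the links by increasing $a_g$, breaking ties in a fixed way, and let $H_h$
consist of the first $h$ links (all links, if there are fewer than $h$). Let $L$
be the set of links whose weight is strictly below every observed weight. Then
\[
 L=\pi H_{|L|}\subseteq M .
\]
For $t<1$, the oracle values of rule \eqref{rule} equal $t$ on $X=L\cap T$ and
$1$ elsewhere. So it is enough to verify \eqref{overlap} at the stated $t$ or at
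any smaller value. By enlarging $C$, we may assume in (a) and (b) that $p$ is
small. In (c) we may assume that $n$ is large and that $\Delta\log n$ is at most
a small fixed power of $n$.

\paragraph{Cells.}
Suppose $M$ is diffuse and $b>0$. Let $h(b)$ be the largest $h\le n(n-1)$ with
$\PP(\pi H_h\subseteq M)\ge\e^{-b}$. Then
\begin{equation}\label{exc}
 \PP\{|L|>h(b)\}\le\e^{-b}.
\end{equation}
The cores of the sets $H_h$, $h\le h(b)$, are nested, so they take at most
$1+2b/\log n$ values. Group these sets by their core. In each group, apply
Lemma~\ref{core} to the smallest member to count the placements of the core, and
to the largest member to count the outer links. It follows that the event
$\{|L|\le h(b)\}$ is covered by at most
\begin{equation}\label{cells}
 (Cn^{C/\lambda}\log n)^{2b/\log n}
\end{equation}
events, which we call \emph{cells}. Each cell comes with a fixed node set $K$,
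on which $\pi$ is prescribed, and a fixed set $O$ of at most $C\lambda b$ links.
On the cell, every link of $\pi^{-1}L$ lies inside $K$ or belongs to $O$.

\begin{proof}[Proof of Theorem~\ref{upper}(a) and (b)]
We show that, for all $F\subseteq T$ and all integers $k\ge1$,
\begin{equation}\label{two}
 \PP(F\subseteq X)\le\tau^{|F|},\qquad\PP(|X|\ge k)\le p^{k/30},
\end{equation}
with $\tau=29p$ in (a) and $\tau=Cp\ell^6$ in (b). Write $j=|F|\ge1$. Each
possible value of $\pi^{-1}F$ has probability $1/N(F)\le p^j$.

In (a) we have $X=L$, so Lemma~\ref{hitT} gives
$\PP(|X|\ge k)\le p^{k/10}$. If $F\subseteq X$, then either $|X|\ge10j$ or
$\pi^{-1}F\subseteq H_{10j}$. Hence
$\PP(F\subseteq X)\le p^j+\binom{10j}{j}p^j\le(29p)^j$.

In (b), take $\lambda=\lceil\ell\rceil$ and first $b=j\ell$. We have
$(\log n)^{\ell/\log n}\le\ell^2$. For $\e\le\ell\le\log n$ this holds because
$u^{1/u}$ decreases on $[\e,\infty)$, and for $\log n<\ell\le2\log n$ it is
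immediate. So by \eqref{cells} there are at most $(C\ell^4)^j$ cells. On a cell,
the part of $\pi^{-1}F$ inside $K$ is determined. The rest is a set of at most
$j$ links of $O$, where $|O|\le C\ell^2j$, and so has at most $(C\ell^2)^j$
possible values. With \eqref{exc}, this gives
$\PP(F\subseteq X)\le p^j+(C\ell^6p)^j$, as required.

For the tail bound, take $b=k\ell/4$ and $H=H_{h(b)}$. The core of $H$ has at
most $k/(2\delta)$ nodes, so its image spans at most $k/2$ links of $T$. If
$|X|\ge k$ and $|L|\le h(b)$, then $k'=\lceil k/2\rceil$ of the at most
$C\ell^2k$ outer links of $H$ land in $T$. By Lemma~\ref{hitT},
\[
 \PP(|X|\ge k)\le p^{k/4}+(C\ell^2p^{1/10})^{k'}\le p^{k/30}.
\]
This proves \eqref{two}.

Now put $\varepsilon=30\log4/\ell<1$ and $t=\tau^{1-\varepsilon}$. Since
$p\le\tau<1$, we have $t\le4^{30}\tau$. A weighted geometric mean of the two
bounds in \eqref{two} gives
\[
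 \PP(F\subseteq X,\ |X|\ge k)\le t^{|F|}4^{-k},
\]
also for $F=\emptyset$. Take $\kappa(x)=|x|$. For $|x|=k$, summing over
$F\subseteq x$ bounds the left side of \eqref{overlap} by $2^k4^{-k}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}(c)]
Take $\lambda=\lceil\log n\rceil$. Let $\kappa(x)$ be the number of links in a
largest oriented forest contained in $x$, so that $|x|\le d\kappa(x)$ for
$x\subseteq T$. We show that, for all forests $F\subseteq T$ and all integers
$k\ge1$,
\begin{equation}\label{twoc}
 \PP(F\subseteq X)\le\tau^{|F|},\qquad\PP\{\kappa(X)\ge k\}\le n^{-k/5},
 \qquad\tau=C\Delta^2(\log n)^{10}/n .
\end{equation}

Let $F$ have $j\ge1$ links and $v\le2j$ nodes, and take $b=v\log n$. There are
at most $(C\log n)^{2v}$ cells, each with $|O|\le Cv\log^2n$. Fix a cell. Call a
node a \emph{hub} if it meets more than $D=\Delta\log^3n$ links of $O$. There
are at most $Cv/(\Delta\log n)$ hubs.

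Root the $v-j$ components of $F$, and reveal $\pi^{-1}$ on the nodes of $F$,
parents before children. A root has at most $n$ possible preimages, and a node
of $\pi K$ has one. For any other node, the link to its parent is the image of a
link of $O$. Such a node has at most $D$ possible preimages, unless the preimage
of its parent is a hub. This exception affects at most $Cv/\log n$ nodes, each
with at most $n$ choices. The number of leaves of a decision tree is at most the
largest product of branching numbers along a path. So the cell allows at most
$n^{v-j}\e^{Cv}D^v$ maps. Each map has probability at most $(\e/n)^v$, and
therefore
\[
 \PP(F\subseteq X)\le n^{-v}+(CD\log^2n)^vn^{-j}\le\tau^j .
\]

For the tail bound, take $b=(k\log n)/4$ and $H=H_{h(b)}$. Its core has at most
$k/2$ nodes, and it has at most $Ck\log^2n$ outer links. If $\kappa(X)\ge k$ and
$|L|\le h(b)$, then some forest of $k'=\lceil k/2\rceil$ outer links lands in
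$T$. By \eqref{greedy}, a given such forest does so with probability at most
$(\e^2\Delta/n)^{k'}$. Hence
\[
 \PP\{\kappa(X)\ge k\}\le n^{-k/4}+(C\Delta\log^2n/n)^{k'}\le n^{-k/5},
\]
which proves \eqref{twoc}.

Define $\varepsilon\in(0,1)$ by $n^{\varepsilon/5}=2(2\Delta+1)^2$, and define
$t$ by $t^d=\tau^{1-\varepsilon}$. Since $1/n\le\tau<1$, we have
$t^d\le\tau n^\varepsilon\le(\Delta\log n)^C/n$. By \eqref{twoc}, every forest
$F\subseteq T$ satisfies
\[
 \PP\{F\subseteq X,\ \kappa(X)\ge k\}\le t^{d|F|}n^{-\varepsilon k/5}.
\]
Suppose $\kappa(x)=k\ge1$. Then $x$ has at most $2k$ nodes. It contains at most
$(2\Delta+1)^{2k}$ forests, since a forest is described by at most one parent
link per node. Also $t^{-|x\cap X|}\le\sum_Ft^{-d|F|}$, where the sum is over
the forests in $x\cap X$, including the empty one. The left side of
\eqref{overlap} is thus at most
$(2\Delta+1)^{2k}n^{-\varepsilon k/5}=2^{-k}$.
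\end{proof}

\begin{proof}[Proof of Theorem~\ref{cap}]
The upper bound on $|T|$ is Theorem~\ref{lower}. For the construction, put
$w=\lceil\log^2n\rceil$, $\Delta=2w$ and
\[
 d=\Bigl\lfloor\frac{\log\{n/(\Delta\log n)^C\}}{\log(1/t)}\Bigr\rfloor
 =(1-o(1))\frac{\log n}{\log(1/t)}=O(\log n),
\]
with $C$ from Theorem~\ref{upper}(c). By Chernoff's bound, except with
probability at most $n\e^{-c\log^2n}$, every node $j>w$ has at least $d$ missing
links $(i,j)$ with $j-w\le i<j$. Choose $d$ of them for each $j$, number them
from $1$ to $d$, and let $T$ be the set of chosen links. The links with a given
number form a forest, because each node has at most one earlier neighbor in it.
Moreover, $\bar T$ has maximum degree at most $\Delta$, and $|T|=d(n-w)$.
Proposition~\ref{diffuse} and Theorem~\ref{upper}(c) give an independence-valid
rule on $T$ with floor $t$.
\end{proof}

\section{Proof of Theorem~\ref{graded}}

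If $p$ exceeds a fixed constant, a large $C_1$ makes every $p$-value equal to
one, and both claims are trivial. Assume therefore that $p$ is small. Given
levels $k_g$, write $k(J)=\sum_{g\in J}k_g$.

\paragraph{Validity.}
As before, fix $\mathbf a$ and let $A_{\pi g}=a_g$. Fix $F\subseteq T$ with
$j=|F|$, and integers $1\le k_g\le\ell$ for $g\in F$. Let $B$ be the set of
permutations for which the data pass and $y(A_g)\ge k_g$ for all $g\in F$.
Suppose $B$ is nonempty, and write its probability as $\e^{-b}$. To obtain
\eqref{prod}, it suffices to prove
\begin{equation}\label{goal}
 b\ge c\,k(F)-Cj
\end{equation}
and to take $C_1\ge\e^C$. By Jensen's inequality, every real function $\phi$
satisfies
\begin{equation}\label{jensen}
 \EE[\phi(\pi)\mid\pi\in B]\le b+\log\EE[\one_B(\pi)\e^{\phi(\pi)}].
\end{equation}
Let $\nu=\lfloor s/(2\delta)\rfloor$. Then $\nu\asymp\ell$ and
$1\le\nu\le p^{-1/2}$. Draw $\pi_0,\pi_1,\dots,\pi_\nu$ independently and
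uniformly from $B$, and put
\[
 V_i=\sum_{g\in F}k_g\one\{\pi_0\pi_i^{-1}g\notin M\}.
\]
This measures how much of the copy $\pi_i^{-1}F$ is visible under the labeling
$\pi_0$. We bound it from above and from below.

\emph{Little is visible.} Fix $\pi_0$. If $\pi_0\pi_i^{-1}g$ is observed, its
weight under the labeling $\pi_0$ is $a_{\pi_i^{-1}g}$, which has level at least
$k_g$. The data under $\pi_0$ satisfy \eqref{check}. Summing over the visible
subset $J\subseteq F$ and applying \eqref{jensen} to $\pi_i$, we get
\begin{equation}\label{vis}
 \EE V_i/8\le b+\log\sum_{J\subseteq F}(2\e^4)^{|J|}\le b+5j .
\end{equation}

\emph{The copies overlap little.} Fix $\pi_1,\dots,\pi_{i-1}$, and let $U$ be
the union of their copies of $F$, so that $|U|\le\nu j$. For $J\subseteq F$ we
have $\PP(\pi^{-1}J\subseteq U)\le\binom{\nu j}{|J|}p^{|J|}$ and
$\e^{k(J)/2}\le p^{-|J|/2}$. Therefore
\[
 \EE\,\e^{k(F\cap\pi U)/2}\le\sum_{J\subseteq F}\binom{\nu j}{|J|}p^{|J|/2}
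 \le2^j(1+\sqrt p)^{\nu j}\le\e^{2j},
\]
and \eqref{jensen} gives $\EE\,k(F\cap\pi_iU)\le2b+4j$. Let
$W=\bigcup_{i=1}^\nu\pi_i^{-1}F$. If $g'\in W$ first occurs as $\pi_i^{-1}g$,
set $w_{g'}=k_g$. The total $w(W)=\sum_{g\in W}w_g$ then satisfies
\begin{equation}\label{mass}
 \EE\,w(W)\ge\nu\{k(F)-2b-4j\}.
\end{equation}

\emph{Their union cannot be hidden.} By Lemma~\ref{hitT}, any $v$ nodes span at
most $\nu\delta v\le sv/2$ links of $W$. So Lemma~\ref{hide} applies to every
subset of $W$. Fix $W$, and let $V(\pi)=\sum_{g\in W}w_g\one\{\pi g\notin M\}$.
Expanding the product over links gives
\[
 \EE\,\e^{-V(\pi)/\ell}
 \le\prod_{g\in W}\{\e^{-w_g/\ell}+\rho(1-\e^{-w_g/\ell})\}
 \le\exp\{-(1-\rho)w(W)/(2\ell)\},
\]
since $1-\e^{-u}\ge u/2$ on $[0,1]$. By \eqref{jensen},
$\EE V(\pi_0)\ge(1-\rho)\EE\,w(W)/2-\ell b$.

Finally, $V(\pi_0)\le\sum_iV_i$. Combining this with \eqref{vis} and
\eqref{mass}, and dividing by $\nu$, we obtain
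\[
 \tfrac12(1-\rho)\{k(F)-2b-4j\}\le8b+40j+(\ell/\nu)b .
\]
Since $\ell/\nu\le C$, this is \eqref{goal}.

\paragraph{The data pass when $G$ is correct.}
Condition on $\xi$. Give each unordered pair of nodes the larger of its two
levels $y_g$. These pair levels are independent, and each reaches an integer
$k\ge1$ with probability at most $2\e^{-k}$.

Take $i$ distinct nodes, with integer target levels in $[1,\ell]$ that sum to
$k$. Count the other nodes whose pair levels with these $i$ nodes all reach the
targets. This count is a sum of independent indicators, with mean at most
$\mu=2^i\e^{-k}n$. It reaches $x=\max\{\e^2\mu,4i\log n\}$ with probability at
most $(\e\mu/x)^x\le n^{-4i}$. There are at most $(n\ell)^i\le n^{2i}$ choices
of nodes and targets. So with probability at least $1-2n^{-2}$, every count is
below its value of $x$.

Work on this event. If $i\le2\delta$, then $k\le2\log n$, and hence
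$x/n\le(2\e^2)^i\e^{-k/4}$. Given $J\subseteq T$ and levels $k_g$, give each
edge of $\bar J$ the largest level of its links. These levels sum to at least
$k(J)/2$, and $\bar J$ is $2\delta$-degenerate. By \eqref{greedy}, the left side
of \eqref{check} is at most $(2\e^4)^{|J|}\e^{-k(J)/8}$, so the data pass. The
stated bound on $\pv_g(z)$ follows from $\e^{-y(z)}\le\e\max\{G(z),p\}$. \qed

\end{document}
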